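# Choosing epsilon in single-stage DEA models: Can an effective value be given by a short formula?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-stage DEA model reproduces the two-stage solution exactly when its epsilon lies below a threshold called the effective bound. Podinovski and Bouzdine-Chameeva asked whether this bound can be found or approximated without knowing the radial efficiency and the slacks. We show that one linear program stated in the raw data gives the bound exactly, and then prove that short formulas cannot replace this program. Consider $n$ units with $d$ inputs and outputs in total, where $d\ge6$ and $n\ge4d$, and rules that use arithmetic and a fixed number of rounds of comparisons. As $d$ grows, a rule that returns an effective epsilon for almost all real data, however conservative its choice, needs size $(n/d)^{\Omega(d)}$. Size $(n/d)^{O(d)}$ suffices. For integer data not exceeding $M$, Cramer's rule gives an effective epsilon that is too small by a factor of order at most $M^{d-1}$, for fixed $n$ and $d$. We prove that no rule below our size threshold improves this order. The results hold in both orientations, under constant and variable returns to scale, even if the unit is known to be strongly efficient.

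*Keywords:* data envelopment analysis, single-stage optimization, effective bound, lower bounds

## 1. Introduction

The standard models of data envelopment analysis (DEA) assume constant (CRS) or variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984). They assess a decision making unit (DMU) by optimizing first a radial factor and then the sum of slacks. The single-stage approach merges these objectives by giving the slacks a small weight $\epsilon>0$. It saves effort only if a suitable $\epsilon$ is cheap to find.

Most work on this choice concerns *assurance values*, which keep the single-stage program bounded (Ali and Seiford 1993, Mehrabian et al. 2000). Such values can be obtained by elementary operations on the data, in time linear in the number of DMUs (Amin and Toloo 2004). They need not produce the correct efficiency.

Podinovski and Bouzdine-Chameeva (2017) call $\epsilon$ *effective* if it does produce the two-stage solution, and prove that the effective values form an interval $(0,\epsilon_o)$. They compute $\epsilon_o$ by a third linear program whose coefficients include the results of both stages. They leave open whether $\epsilon_o$ can be assessed or approximated without those results. The same circularity is known in the exact regularization of linear programs (Mangasarian and Meyer 1979, Friedlander and Tseng 2007). It recently led Friedlander et al. (2025) to estimate the threshold for random objective functions.

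We determine how far this circularity can be removed. First, we show that $1/\epsilon_o$ is the value of one linear program that needs no earlier computation. This program is larger than the DEA model, so the substantive question is whether effective values, like assurance values, have a short formula. Our main results give a negative answer for rules built from arithmetic and comparisons. Let $d\ge6$ be the number of inputs and outputs, and $n\ge4d$ the number of DMUs. Suppose that a rule has size $L$ and makes $R$ rounds of comparisons, where

$$2(5L)^{R+1}\le (n/d)^{\lfloor d/2\rfloor-2}.$$

On real data, the rule fails to return an effective value on a set of positive measure (Theorem 2). On integer data bounded by $M$, it can always return an effective value. If it does, it sometimes underestimates $\epsilon_o$ by a factor of order $M^{d-1}$, as $M$ grows with the other parameters fixed (Theorem 3). This order is already attained by a formula that ignores every DMU except the one under evaluation. For parallel algorithms that may read the digits of the data, we prove a similar bound assuming $\mathrm{NC}\ne\mathrm P$ (Theorem 4).

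The closest lower bounds known to us concern the solution of optimization problems. Linear programming is P-complete, even approximately (Dobkin et al. 1979, Serna 1991, Megiddo 1992), and Mulmuley (1999) proved unconditional lower bounds for parallel algorithms without bit operations. Kleinert et al. (2020) proved hardness results for validating big-$M$ constants in bilevel programs. These results do not settle our question, in which every sufficiently small positive number is a correct answer and the efficiency may be known in advance.

Our proofs use two known ideas. The first is to restrict an algebraic computation to a parametric family of inputs and count sign changes, as in Mulmuley (1999); see also Ben-Or (1983). The second is the description of a large polygon by repeated folding (Ben-Tal and Nemirovski 2001), which Bogomolov et al. (2015) applied to integer points of a parabola. We use a dual form with many folds at each level. The resulting count resembles that of the deformed products of Amenta and Ziegler (1999). Our contribution is to obtain DEA data in which the effective bound collapses exponentially often, either stably under perturbation or by the largest possible power of $M$.

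## 2. Preliminaries

A *data set* $\mathcal D$ consists of $n$ observed DMUs $(X_j,Y_j)$ with $m\ge1$ inputs and $s\ge1$ outputs, all positive. We write $d=m+s$ and regard $\mathcal D$ as a point of $\mathbb R^{nd}$. The matrices $\bar X$ and $\bar Y$ have columns $X_j$ and $Y_j$. The unit under evaluation, DMU$_o$, is the first observed DMU.

The output-oriented model has the constraints

$$\bar X\lambda+S_X=X_o,\qquad \bar Y\lambda-S_Y=\eta Y_o,\qquad \lambda,S_X,S_Y\ge\mathbf 0, \tag{1}$$

together with $\mathbf 1^\top\lambda=1$ under VRS. The first stage finds the largest feasible $\eta$, denoted $\eta^*$. The second finds the largest sum of slacks $\sigma^*$ subject to $\eta=\eta^*$. The single-stage program maximizes $\eta+\epsilon(\mathbf 1^\top S_X+\mathbf 1^\top S_Y)$.

In the input orientation, the right-hand sides in (1) become $\theta X_o$ and $Y_o$. The two stages give the smallest factor $\theta^*$ and the corresponding largest sum of slacks, again denoted $\sigma^*$. The single-stage program minimizes $\theta-\epsilon(\mathbf 1^\top S_X+\mathbf 1^\top S_Y)$. Unless stated otherwise, each result below holds for each of these four models.

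A value $\epsilon>0$ is *effective* if the single-stage program has an optimal solution and all its optimal solutions have the true radial factor. Define

$$\Omega=\{(v,u,\omega):\ \bar X^\top v-\bar Y^\top u+\omega\mathbf 1\ge\mathbf 0,\ \ u,v\ge\mathbf 1\},$$

where $\omega$ is free under VRS and zero under CRS. Podinovski and Bouzdine-Chameeva (2017, Theorems 1 and 2 and Section 5) prove that $\epsilon$ is effective if and only if $0<\epsilon<\epsilon_o=1/\varphi_o$. In the output and input orientations, respectively,

$$\begin{aligned}\varphi_o&=\min\{Y_o^\top u:\ (v,u,\omega)\in\Omega,\ \ X_o^\top v-\eta^*Y_o^\top u+\omega=\sigma^*\},\\ \varphi_o&=\min\{X_o^\top v:\ (v,u,\omega)\in\Omega,\ \ \theta^*X_o^\top v-Y_o^\top u+\omega=\sigma^*\}.\end{aligned}\tag{2}$$

By duality for the second stage, $\sigma^*$ is the minimum over $\Omega$ of the left-hand side of the equality constraint. The feasible set of (2) is therefore a face of $\Omega$. Since $\Omega$ contains no line, $\varphi_o$ is attained at a vertex of $\Omega$.

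**Remark 1.** For $w=(v,u)$, associate with DMU$_j$ the linear form

$$a_j(w)=(Y_j-Y_o)^\top u-(X_j-X_o)^\top v.$$

Given DMU$_o$, this form determines DMU$_j$. Let $W$ be the cone defined by $a_j(w)\le0$ for all $j$ and, under CRS, by $X_o^\top v=Y_o^\top u$.

Suppose that $W$ contains a strictly positive vector. Then DMU$_o$ maximizes $u^\top Y-v^\top X$ over the technology, so it is strongly efficient: $\eta^*=\theta^*=1$ and $\sigma^*=0$. Eliminating $\omega$ from (2) gives

$$\varphi_o=\min\{Y_o^\top u:\ w\in W,\ w\ge\mathbf 1\},\tag{3}$$

with objective $X_o^\top v$ in the input orientation.

## 3. Calculating the effective bound by one linear program

Writing optimality as primal feasibility, dual feasibility and a zero duality gap is standard. The obstacle to doing so in (2) is the product of $\eta^*$ and $Y_o^\top u$. We represent this product by a variable $\zeta$ and control it by a scaled copy of the envelopment constraints.

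In the output orientation, consider the program

$$\begin{aligned}\min\quad&\varphi\\ \text{subject to}\quad&\bar X\lambda+S_X=X_o,\quad \bar Y\lambda-S_Y=\eta Y_o,&&\text{(4a)}\\ &\bar X^\top v'-\bar Y^\top u'+\omega'\mathbf 1\ge\mathbf 0,\quad Y_o^\top u'=1,\quad X_o^\top v'+\omega'\le\eta,&&\text{(4b)}\\ &(v,u,\omega)\in\Omega,\quad Y_o^\top u=\varphi,&&\text{(4c)}\\ &\bar X\mu\le\varphi X_o,\quad \bar Y\mu\ge\zeta Y_o,&&\text{(4d)}\\ &X_o^\top v-\zeta+\omega\le\mathbf 1^\top S_X+\mathbf 1^\top S_Y,&&\text{(4e)}\\ &\lambda,\mu,S_X,S_Y,u',v'\ge\mathbf 0.\end{aligned}$$

Under CRS, set $\omega'=0$. Under VRS, add $\mathbf 1^\top\lambda=1$ to (4a) and $\mathbf 1^\top\mu=\varphi$ to (4d).

The input orientation requires the following changes.

- The right-hand sides in (4a) become $\theta X_o$ and $Y_o$, and those in (4d) become $\zeta X_o$ and $\varphi Y_o$.
- The last two conditions in (4b) become $X_o^\top v'=1$ and $\theta\le Y_o^\top u'-\omega'$.
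- The equality in (4c) becomes $X_o^\top v=\varphi$.
- The left-hand side of (4e) becomes $\zeta-Y_o^\top u+\omega$.

**Theorem 1.** *The optimal value of the linear program (4) is $\varphi_o=1/\epsilon_o$.*

All proofs are collected in Appendix A.

Program (4) meets the literal requirement of the open question, since neither the radial factor nor $\sigma^*$ is among its coefficients. However, each of its feasible solutions solves both stages. We now ask whether less work suffices if we accept any effective value.

## 4. Formulas for real data

### 4.1. Rules and formulas

Fix the model and the numbers $n$, $m$ and $s$.

**Definition 1.** A *rule of depth $R\ge0$ and size $L\ge1$* works as follows.

- (i) In each of $R$ rounds, it finds the signs at $\mathcal D$ of finitely many real polynomials whose degrees sum to at most $L$. The choice of these polynomials may depend on all signs found in earlier rounds.
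- (ii) It then returns $\rho(\mathcal D)=F(\mathcal D)/G(\mathcal D)$. The polynomials $F$ and $G$ have degree at most $L$ and may depend on all signs found. The result is undefined if $G(\mathcal D)=0$.

The rule is *safe* at $\mathcal D$ if $0<\rho(\mathcal D)<\epsilon_o$. Its *loss* at $\mathcal D$ is then $\epsilon_o/\rho(\mathcal D)$.

This definition charges nothing for choosing or evaluating a polynomial. For example, the sign of a minor of order $k$ of the data matrix costs only $k$. Formulas in the ordinary sense are a special case.

**Proposition 1.** *Consider a formula with $\ell$ occurrences of data entries and real constants. Let it use the four arithmetic operations, maxima and minima of lists, absolute values, and case distinctions by sign. If its non-arithmetic operations are nested at most $R$ deep, it agrees, wherever it is defined, with a rule of depth $R$ and size $2\ell^2$.*

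For instance, the expression

$$\frac1{\mathbf 1^\top X_o}\min\left\{1,\frac{\mathbf 1^\top X_1}{\mathbf 1^\top Y_1},\dots,\frac{\mathbf 1^\top X_n}{\mathbf 1^\top Y_n}\right\}$$

has depth 1 and $\ell=O(nd)$. It is an assurance value for the input-oriented CRS model, of the kind considered by Amin and Toloo (2004).

### 4.2. The least size of a safe rule

**Definition 2.** Let $d\ge6$ and $n\ge4d$. A rule of depth $R$ and size $L$ is *short* if

$$2(5L)^{R+1}\le(n/d)^{\lfloor d/2\rfloor-2}.\tag{5}$$

**Theorem 2.** *Let $d\ge6$ and $n\ge4d$. For every short rule, there is a subset of $[1,2]^{nd}$ of positive Lebesgue measure on which DMU$_o$ is strongly efficient and the rule is not safe.*

Theorem 2 imposes no accuracy requirement, so multiplying a formula by a tiny constant cannot repair it. The failures are not confined to degenerate or badly scaled data. They also persist if the rule is told the radial efficiency and the slacks, because these equal one and zero throughout the stated set.

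**Proposition 2.** *For $n\ge4d$, there is a rule of depth 1 and size $(n/d)^{O(d)}$ that returns $\epsilon_o/2$ for every data set.*

Together, these statements give the following result.

**Corollary 1.** *Fix $R\ge1$. For all sufficiently large $d$ and all $n\ge4d$, the least size of a rule of depth $R$ that is safe almost everywhere is $(n/d)^{\Theta(d)}$. The constants in the exponent depend only on $R$.*

At fixed depth, therefore, finding any effective value needs the same size as finding $\epsilon_o$, up to a constant power. Theorem 2 also shows that an almost everywhere safe rule of size polynomial in $n$ must satisfy $R+1=\Omega\big(d\log(n/d)/\log n\big)$.

## 5. Formulas for integer data

If the precision of the data is known, a safe formula exists. The next statement is the usual determinant estimate for lexicographic weights; see Sugishita and Carvalho (2025, Lemma 6) for a recent general version.

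**Proposition 3.** *Let all data be integers in $[1,M]$. In the output orientation, the formula*

$$\rho_0=\frac{1}{2(d+1)!\,M^{d-1}\,\mathbf 1^\top Y_o}\tag{6}$$

*is safe and has loss at most $2(d+1)!\,M^{d-1}$. In the input orientation, the same holds with $X_o$ in place of $Y_o$.*

Formula (6) has depth 0 and size 1, and it makes no use of the other DMUs. One might expect that inspecting them would give a much larger safe value whenever $\epsilon_o$ is large. In the worst case it does not.

**Theorem 3.** *Let $d\ge6$ and $n\ge4d$. Consider a short rule of depth $R$ and size $L$, and let $M\ge M_0=144n^2(5L)^{2R+2}$. Suppose that the rule is safe at all data sets with integer entries in $[1,M]$ in which DMU$_o$ is strongly efficient. Then its loss at one of these data sets exceeds*

$$\frac1{30d}\left(\frac M{M_0}\right)^{d-1}.$$

The rule may depend on $M$. Thus, for fixed $n$, $d$, $R$ and $L$ satisfying (5), the smallest worst-case loss of a safe rule is $\Theta(M^{d-1})$. By Proposition 2, size $(n/d)^{O(d)}$ reduces the loss to 2.

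Definition 1 excludes operations on digits, such as rounding. For algorithms with access to digits, we have a conditional result. Recall that NC denotes computation in polylogarithmic time with polynomially many processors.

**Theorem 4.** *Fix an integer $M\ge72$. Suppose that an NC algorithm returns an effective value with loss at most $\lfloor M/36\rfloor^{d-1}/(30d)$ for every data set with $d\ge10$, integer entries in $[1,M]$ and strongly efficient DMU$_o$. Then $\mathrm{NC}=\mathrm P$.*

## 6. Construction of the data sets

### 6.1. A system of inequalities that detects parity

Let $p\ge2$, $k\ge1$ and $\nu\ge2k+1$ be integers. Put $N=p^k$ and $h_i=p^{-i}$. Name the first $2k+1$ components of $z\in\mathbb R^\nu$ as $\gamma,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. For a parameter $t$, define

$$\begin{aligned}Q_0(b)&=\gamma\big(1+(b-t/N)^2\big),\\ Q_i(b)&=(1-b/h_i)\alpha_i+(b/h_i)\beta_i-\gamma\,b(h_i-b),\qquad i=1,\dots,k.\end{aligned}$$

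Each $Q_i(b)$ is linear in $z$, and its coefficient of $b^2$ is $\gamma$. For $i\ge1$, we have $Q_i(0)=\alpha_i$ and $Q_i(h_i)=\beta_i$. Consider the system

$$\begin{aligned}\alpha_i&\le Q_{i-1}(jh_i),&&1\le i\le k,\ \ 0\le j\le p,\ \ j\text{ even},&&\text{(7a)}\\ \beta_i&\le Q_{i-1}(jh_i),&&1\le i\le k,\ \ 0\le j\le p,\ \ j\text{ odd},&&\text{(7b)}\\ \Big(1+\frac1{2N^2}\Big)\gamma&\le\alpha_k,&&&&\text{(7c)}\\ z_l&\le3\gamma,&&2\le l\le\nu.&&\text{(7d)}\end{aligned}$$

Multiply every inequality by $2N^2$ and write the result as $B(t)z\le\mathbf 0$. This system has $k(p+1)+\nu$ rows.

**Proposition 4.** *The entries of $B(t)$ are polynomials in $t$ of degree at most 2 with integer coefficients. For $t\in[0,N]$, each row has $\ell_1$-norm at most $8N^2$. For integer $t\in[0,N]$, the following statements hold.*

- *(a) If $t$ is even, then $B(t)z\le\mathbf 0$ implies $z\le\mathbf 0$.*
- *(b) If $t$ is odd, then some $z\in[1/2,2]^\nu$ with $\gamma=1$ satisfies all the inequalities strictly.*

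### 6.2. From inequalities to integer data

The next construction turns such an alternative into a gap in the effective bound. The same weights both carry the inequalities and amplify the gap, which is how we obtain the full exponent $d-1$.

Let $d\ge3$, and let $q\ge2$ and $H\ge1$ be integers. Let $B$ be an integer matrix with $d-2$ columns and at most $n-3$ rows, each of $\ell_1$-norm at most $H$. Denote the weights other than $u_1$ and $v_1$ by $\pi_1,\dots,\pi_{d-2}$, and define

$$\pi_0=\mathbf 1^\top v-\mathbf 1^\top u,\qquad z_l(w)=q\pi_l-\pi_{l-1},\quad l=1,\dots,d-2.$$

Put $K=4H$, and let $e_1$ be the first unit vector. The data set $\mathcal D(B,q)$ consists of:

- DMU$_o$, with $X_o=Kq\mathbf 1$ and $Y_o=K(q\mathbf 1+e_1)$;
- the two DMUs $\frac12(X_o,Y_o)$ and $\frac32(X_o,Y_o)$;
- for each row of $B$, the DMU whose form $a_j(w)$ is the corresponding component of $Bz(w)$;
- copies of DMU$_o$, if needed to reach $n$ units.

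Its entries are affine functions of the entries of $B$.

**Proposition 5.** *The entries of $\mathcal D(B,q)$ are integers in $[1,9Hq]$. In all four models, DMU$_o$ is strongly efficient and has the same effective bound. With $c=1/(Kq^d)$, the following statements hold.*

- *(a) If $Bz\le\mathbf 0$ implies $z\le\mathbf 0$, then $\epsilon_o\le c$.*
- *(b) If $Bz\le\mathbf 0$ for some $z\in[1/2,2]^{d-2}$, then $\epsilon_o\ge c\,q^{d-1}/(30d)$.*

By (2), we always have $\epsilon_o\le1/\mathbf 1^\top Y_o$ in the output orientation. In case (b), the effective bound is within a factor $30d$ of this ceiling. The loss in Theorem 3 therefore occurs on data sets that do not need an unusually small epsilon.

## 7. Examples

**Example 1.** Take one input and two outputs. Let DMU$_o$ be $(1;1,1)$, and let the only other DMU be $(1;1-\delta,2)$, where $0\le\delta<1$. Consider the output-oriented CRS model.

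For $\delta>0$, the cone $W$ is given by $u_2\le\delta u_1$ and $v=u_1+u_2$. Hence (3) gives $\epsilon_o=\delta/(1+\delta)$. For $\delta=0$, we have $\eta^*=\sigma^*=1$, and (2) gives $\epsilon_o=1/2$.

A continuous formula that is positive at $\delta=0$ must therefore fail for all small $\delta>0$. Here one comparison repairs the formula. The proof of Theorem 2 uses (7) to place so many collapses of this kind on one curve of data sets that a short rule must miss one.

**Example 2.** Proposition 7 of Podinovski and Bouzdine-Chameeva (2017) states that the CRS effective bound is at most the VRS bound. This would make every safe CRS rule safe under VRS. We treat both cases directly because the inequality needs an additional assumption.

Take one input and one output, and the two DMUs $(1;1)$ and DMU$_o=(11;2)$, in the output orientation. Under CRS, $\eta^*=11/2$ and $\sigma^*=0$. Program (2) then forces $v=u$, and $\epsilon_o=1/2$. Under VRS, the cone $W$ is given by $10v\le u$, and (3) gives $\epsilon_o=1/20$.

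The published proof of the inequality remains valid when the radial factor and $\sigma^*$ are the same in both technologies. The characterization (2) is unaffected.

## 8. Conclusion

The effective bound can be computed from the raw data by one linear program. For $d\ge6$ and $n\ge4d$, no short rule can replace this computation, even if any effective value would do and exceptions of measure zero are allowed. Known precision makes safe formulas possible. Among short rules, however, Cramer's rule already gives the best order of worst-case loss as the range of the data grows. This separates effective values from assurance values, which have formulas of linear length.

These are worst-case results, and their strength grows with the dimension. For $n=4000$ and $d=40$, an almost everywhere safe rule of depth 1 needs size above $10^{17}$. For small $d$, condition (5) covers few rules. The set of failures in Theorem 2 may also have very small measure, so our results do not exclude formulas that work well on typical data.

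The constant in the exponent of Corollary 1 remains open. In particular, we do not know whether depth $R$ allows size $(n/d)^{O(d/R)}$, up to polynomial factors, as $R$ grows.

## Appendix A. Proofs

**Proof of Theorem 1.** Consider a feasible solution in the output orientation. By (4a), $\eta\le\eta^*$. By (4b) and weak duality for the first stage, $\eta\ge\eta^*$. Thus $\eta=\eta^*$, and the sum of slacks is at most $\sigma^*$.

By (4c), $\varphi>0$. Dividing (4d) by $\varphi$ shows that $\zeta\le\eta^*\varphi$. Weak duality for the second stage and (4e) now give

$$\sigma^*\le X_o^\top v-\eta^*\varphi+\omega\le X_o^\top v-\zeta+\omega\le\mathbf 1^\top S_X+\mathbf 1^\top S_Y\le\sigma^*.$$

Equality holds throughout. Hence $(v,u,\omega)$ is feasible in (2), and $\varphi\ge\varphi_o$.

Conversely, take an optimal two-stage solution $(\eta^*,\lambda,S_X,S_Y)$, an optimal first-stage dual solution $(v',u',\omega')$ and an optimal solution of (2). Setting $\varphi=\varphi_o$, $\mu=\varphi_o\lambda$ and $\zeta=\eta^*\varphi_o$ completes a feasible solution of (4).

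In the input orientation, the same steps give $\theta=\theta^*$, $\zeta\ge\theta^*\varphi$ and

$$\sigma^*\le\theta^*\varphi-Y_o^\top u+\omega\le\zeta-Y_o^\top u+\omega\le\sigma^*.$$

For the converse, take $\zeta=\theta^*\varphi_o$. $\square$

**Proof of Proposition 1.** Give a non-arithmetic operation height 1 if its arguments contain no such operation. Otherwise, let its height be one more than the largest height in its arguments. In round $i$, we resolve all operations of height $i$.

Once the lower heights are resolved, an argument with $\ell_a$ occurrences is a quotient $F_a/G_a$ of polynomials of degree at most $\ell_a$. This follows by induction on the formula. An operation with $r$ arguments is resolved by the signs of all $F_a$, all $G_a$ and all $F_aG_b-F_bG_a$ with $a<b$. Their degrees sum to at most $(r+1)\sum_a\ell_a$.

Operations of equal height occupy disjoint subformulas, so a round costs at most $(\ell+1)\ell\le2\ell^2$. The final quotient has degrees at most $\ell$. $\square$

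**Proof of Theorem 2.** Choose $p$, $k$ and $N$ as in Lemma 1 below, and apply Proposition 4 with $\nu=d-3$. Of the $d-2$ weights other than $u_1$ and $v_1$, call one $\pi$ and collect the rest in $z\in\mathbb R^{d-3}$. Consider the following linear forms in $w$: the components of $B(t)z+5\pi\mathbf 1$, and

$$\mathbf 1^\top v-2\,\mathbf 1^\top u+5\pi,\qquad \mathbf 1^\top u-2\,\mathbf 1^\top v+5\pi,\qquad \mathbf 1^\top u+\mathbf 1^\top v-10d\gamma+5\pi.\tag{A.1}$$

There are $k(p+1)+d\le n-1$ forms. Repeat the last one until there are $n-1$.

Let all entries of DMU$_o$ equal $3/2$. Define the other DMUs by taking their $a_j$ to be these forms multiplied by a constant $\kappa>0$. For small $\kappa$, the resulting data set $\mathcal D(t)$ lies in $[5/4,7/4]^{nd}$ for all $t\in[0,N]$.

For $\Delta\in\mathbb R^{nd}$, let $W(t)$ be the cone of Remark 1 for $\mathcal D(t)+\Delta$. We claim that there is a neighbourhood $U\subset(-1/4,1/4)^{nd}$ of zero such that the following four properties hold for all $\Delta\in U$ and $t\in[0,N]$.

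*(i) If $t$ is an even integer, $W(t)$ contains no nonzero nonnegative vector.* Let $\Delta=0$, and let $w\ge\mathbf 0$ belong to $W(t)$. Then $B(t)z\le\mathbf 0$, so $z=\mathbf 0$ by Proposition 4(a). The last form in (A.1) now forces $w=\mathbf 0$. Hence $\max_ja_j(w)$ is positive on the unit simplex. By compactness, this persists for small $\Delta$.

*(ii) If $t$ is an odd integer, $W(t)$ contains a strictly positive vector.* Take $z$ from Proposition 4(b) and a small $\pi>0$. These weights sum to less than $2d$, so we can choose $u_1,v_1>0$ with $\mathbf 1^\top u=\mathbf 1^\top v=2d$. For $\Delta=0$, all $n-1$ forms are negative and $X_o^\top v=Y_o^\top u$. For small $\Delta$, a small change of $u_1$ restores the equality and keeps the forms negative.

*(iii) If $W(t)$ contains a strictly positive vector, it contains one at which all $n-1$ forms are negative.* Let $g$ be the vector with $\pi$-component 1, with $u_1$-component chosen so that $X_o^\top v-Y_o^\top u$ vanishes at $g$, and with all other components zero. For $\Delta=0$, its $u_1$-component is $\pm1$. In each unscaled form, the coefficient of $\pi$ is at least 3, and that of $u_1$ is at most 2 in absolute value. Thus $a_j(g)\ge\kappa$. For small $\Delta$, we still have $a_j(g)>0$, and these values do not depend on $t$. It suffices to subtract a small positive multiple of $g$ from the given vector.

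*(iv) Every nonnegative $w\in W(t)$ satisfies $\mathbf 1^\top v\le6\,\mathbf 1^\top u$ and $\mathbf 1^\top u\le6\,\mathbf 1^\top v$.* After perturbation and division by $\kappa$, the first form in (A.1) has coefficients at least $1/2$ on $v$ and at least $-3$ on $u$. This gives the first inequality. The second form gives the other.

Fix $\Delta\in U$. Let $T$ be the set of $\tau\in[0,N]$ for which $W(\tau)$ contains a strictly positive vector. For $\tau\in T$, DMU$_o$ is strongly efficient. By (iii), and because DMU$_o$ does not depend on $\tau$, the set $T$ is open in $[0,N]$.

Apply Lemma 1 to the curve $\mathcal D(\tau)+\Delta$ with $c=0$, and let $[t-1,t]$ be the resulting interval. By (i) and (ii), $t-1\notin T$ and $t\in T$. Let $t'$ be the largest point of $[t-1,t]\setminus T$, so that $t'<t$ and $(t',t]\subset T$. We claim that

$$\epsilon_o\to0\quad\text{as }\tau\downarrow t'.\tag{A.2}$$

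Otherwise $\varphi_o$ would be bounded along a sequence decreasing to $t'$. All data are at least 1, so by (iv) the corresponding optimal solutions of (3) would be bounded, in either orientation. A limit point would lie in $W(t')$ and satisfy $w\ge\mathbf 1$. This contradicts $t'\notin T$.

If the output of the rule is undefined or nonpositive on $[t-1,t]$, the rule is unsafe throughout $(t',t]$. Otherwise its output has a positive minimum on $[t-1,t]$. By (A.2), it is then unsafe on an interval immediately to the right of $t'$.

Let $E\subset[1,2]^{nd}$ be the set on which DMU$_o$ is strongly efficient and the rule is unsafe. This set is semialgebraic, and hence measurable. We have shown that, for every $\Delta\in U$, the set $\{\tau\in[0,N]:\mathcal D(\tau)+\Delta\in E\}$ has positive length. By Fubini's theorem, for some $\tau$ the set $\{\Delta\in U:\mathcal D(\tau)+\Delta\in E\}$ has positive measure. Its translate by $\mathcal D(\tau)$ lies in $E$. $\square$

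**Lemma 1.** *For every short rule, there are integers $p\ge2$ and $k\ge1$ such that*

$$d\ge2k+4,\qquad n\ge k(p+1)+d+1,\qquad N=p^k\le n(5L)^{R+1},$$

*and the following holds. Let $c\in\mathbb R$, and let the entries of $\mathcal D(\tau)$ be polynomials in $\tau$ of degree at most 2. Then there is an odd integer $t\in[1,N]$ such that $\rho(\mathcal D(\tau))-c$ is either undefined throughout $[t-1,t]$, or continuous and of constant sign (positive, zero or negative) on this interval.*

**Proof of Lemma 1.** Put $p=\lceil n/d\rceil$, and let $k$ be the least integer with $p^k\ge2(5L)^{R+1}$. By (5), $1\le k\le\lfloor d/2\rfloor-2$. Since $n\ge4d$,

$$k(p+1)+d+1\le(d/2-2)(n/d+2)+d+1\le n/2+2d\le n.$$

The minimality of $k$ gives $N\le2p(5L)^{R+1}\le n(5L)^{R+1}$.

We now subdivide the real line, one round at a time. On each current open interval, all earlier signs are constant, so the polynomials of the next round are fixed. Substitute $\mathcal D(\tau)$ into them. Those that do not vanish identically have at most $2L$ roots in total, and we cut the interval at these roots. After the last round, we cut in the same way at the at most $4L$ roots of $G$ and $F-cG$.

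This leaves at most $(2L+1)^R(4L+1)\le(5L)^{R+1}\le N/2$ open intervals, and therefore fewer than $N/2$ cut points. On each open interval, $F$ and $G$ are fixed, and $G$ and $F-cG$ have constant signs.

The intervals $[t-1,t]$ with odd $t\in[1,N]$ are pairwise disjoint, and there are at least $N/2$ of them. One of them contains no cut point. $\square$

**Proof of Proposition 2.** The radial factor is the value of the first-stage multiplier program, and is attained at a vertex of its feasible polyhedron. This polyhedron and $\Omega$ each have at most $d+1$ variables and $n+d+1$ constraints. Each therefore has at most

$$\Gamma=\binom{n+d+1}{d+1}=(n/d)^{O(d)}$$

candidate bases. By Cramer's rule, the coordinates of a basic solution are quotients of polynomials of degree at most $d+1$, with a common denominator.

In a single round, we test the following:

- which candidate bases of the two polyhedra are nonsingular and feasible;
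- how the objective values of any two first-stage basic solutions compare;
- how the objective of (2) compares at any two basic solutions of $\Omega$;
- for each first-stage basis, with its objective value used as the radial factor, how the left-hand side of the equality constraint in (2) compares at any two basic solutions of $\Omega$.

After clearing denominators, this requires $O(n\Gamma^3)$ polynomials of degree $O(d)$. Their signs identify an optimal first-stage basis, then the vertices of the face in (2), and then a vertex attaining $\varphi_o$. For this vertex, $1/(2\varphi_o)$ is a quotient of polynomials of degree $O(d)$. The size is $O(nd\,\Gamma^3)=(n/d)^{O(d)}$. $\square$

**Proof of Proposition 3.** Apply Cramer's rule to a component of $u$ or $v$ at a vertex of $\Omega$ that attains $\varphi_o$. The denominator is a nonzero integer. The numerator is a determinant of order at most $d+1$. In it, $d-1$ columns have entries bounded by $M$ in absolute value. The remaining columns, namely the right-hand side and, under VRS, the column of $\omega$, consist of zeros and ones.

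Every weight at this vertex therefore lies in $[1,(d+1)!\,M^{d-1}]$. In the output orientation, this gives

$$\mathbf 1^\top Y_o\le\varphi_o\le(d+1)!\,M^{d-1}\,\mathbf 1^\top Y_o,$$

which proves both claims. In the input orientation, replace $Y_o$ by $X_o$. $\square$

**Proof of Theorem 3.** Choose $p$, $k$ and $N$ as in Lemma 1. Take $B(t)$ from Proposition 4 with $\nu=d-2$. It has $k(p+1)+d-2\le n-3$ rows. Put $H=8N^2$ and $q=\lfloor M/(72N^2)\rfloor$. Since $M\ge M_0\ge144N^2$, we have $q\ge2$ and $q\ge M/M_0$.

Let $\mathcal D(\tau)=\mathcal D(B(\tau),q)$, defined for all real $\tau$ by the same affine expressions. Its entries are polynomials in $\tau$ of degree at most 2. For integer $\tau\in[0,N]$, Proposition 5 shows that they are integers in $[1,M]$ and that DMU$_o$ is strongly efficient. The rule is therefore defined and safe at these data sets.

Apply Lemma 1 with $c=1/(Kq^d)$ to obtain an odd integer $t$. Since $t-1$ is even, part (a) of Propositions 4 and 5 gives $\rho(\mathcal D(t-1))<c$. The sign of $\rho-c$ is constant on $[t-1,t]$, so $\rho(\mathcal D(t))<c$ as well.

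By part (b) of the same propositions, $\epsilon_o\ge c\,q^{d-1}/(30d)$ at $\mathcal D(t)$. The loss there exceeds $q^{d-1}/(30d)\ge(M/M_0)^{d-1}/(30d)$. $\square$

**Proof of Theorem 4.** Evaluating a circuit of two-input AND and OR gates on given Boolean inputs is P-complete under logarithmic-space reductions (Goldschlager 1977). We use a homogeneous version of the usual encoding of such a circuit by linear inequalities. After adding unused inputs, assume that the circuit has at least seven nodes.

Introduce a variable $\gamma$ and a variable $z_g$ for each node $g$. Let $Bz\le\mathbf 0$ consist of the inequalities

- $z_g\le2\gamma$ for every node, and $z_g\le\gamma$ for every false input;
- $z_g\le z_a$ and $z_g\le z_b$ if $g$ is the AND of $a$ and $b$;
- $z_g\le z_a+z_b-\gamma$ if $g$ is the OR of $a$ and $b$;
- $2\gamma\le z_g$ for the output node.

If the output is true, a solution is given by $\gamma=1$, with $z_g=2$ at true nodes and $z_g=1$ at false nodes. On the other hand, induction shows that every solution has $z_g\le\gamma$ at all false nodes. If the output is false, it follows that $2\gamma\le\gamma$, so all variables are nonpositive.

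Apply Proposition 5 with $m=1$, $H=4$ and $q=\lfloor M/36\rfloor$, taking $d-2$ and $n-3$ to be the numbers of columns and rows of $B$. Then $d\ge10$, the entries lie in $[1,M]$, and the data set can be constructed in logarithmic space.

If the output of the circuit is false, the algorithm returns a value below $c$. If it is true, the bound on the loss forces a value of at least $c$. The comparison with $c=1/(16q^d)$ can be made in NC, so the circuit can be evaluated in NC. $\square$

**Proof of Proposition 4.** Before scaling, the coefficients in (7) are integers or, up to sign, have one of the forms

$$\frac jp,\qquad 1-\frac jp,\qquad \frac{j(p-j)}{p^{2i}}\ \ (i\le k),\qquad 1+\frac{(jN/p-t)^2}{N^2},\qquad 1+\frac1{2N^2}.$$

Multiplication by $2N^2$ turns each into an integer polynomial in $t$ of degree at most 2. For $t\in[0,N]$, the unscaled rows have $\ell_1$-norm at most 3 in (7a)–(7c), and 4 in (7d). This proves the first two claims.

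For integer $t\in[0,N]$, let $b_0=t/N$. For $i=1,\dots,k$, let $b_i\in[0,h_i]$ be the distance from $b_{i-1}$ to the nearest even multiple of $h_i$. The distance from $b_{i-1}$ to the nearest odd multiple is then $h_i-b_i$.

Since $Nh_i$ is an integer, every $Nb_i$ is an integer with the same parity as $t$. Also $Nb_k\in[0,1]$. Hence $b_k=0$ if $t$ is even, and $b_k=1/N$ if $t$ is odd.

(a) Let $z$ satisfy (7). The point $b_{i-1}\in[0,ph_i]$ lies between two consecutive multiples $jh_i$ and $(j\pm1)h_i$, where $j$ is even and both indices belong to $\{0,\dots,p\}$. Thus $b_{i-1}=jh_i\pm b_i$. The function

$$x\mapsto Q_{i-1}(jh_i\pm x)-Q_i(x)$$

is affine, because its quadratic terms cancel. By (7a) and (7b), it is nonnegative at $x=0$ and $x=h_i$, and therefore at $x=b_i$. This gives $Q_i(b_i)\le Q_{i-1}(b_{i-1})$ for each $i$. For even $t$, we obtain

$$\alpha_k=Q_k(b_k)\le Q_0(b_0)=\gamma.$$

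Now (7c) gives $\gamma\le0$, and (7d) gives $z\le\mathbf 0$.

(b) Put $\delta=1/(4kN^2)$ and

$$\gamma=1,\qquad\alpha_i=1+b_i^2-i\delta,\qquad\beta_i=1+(h_i-b_i)^2-i\delta.$$

Set any remaining components equal to 1. All components lie in $[1/2,2]$, so (7d) is strict.

A monic quadratic is determined by two of its values, so $Q_i(b)=1+(b-b_i)^2-i\delta$ for all $i$. We have $|jh_i-b_{i-1}|\ge b_i$ for even $j$, and $|jh_i-b_{i-1}|\ge h_i-b_i$ for odd $j$. Hence (7a) and (7b) hold with slack at least $\delta$. Finally, $\alpha_k=1+3/(4N^2)$ for odd $t$, so (7c) is strict. $\square$

**Proof of Proposition 5.** Every coefficient of $z_l(w)$ is an integer of absolute value at most $q+1\le2q$. The coefficients of $Bz(w)$ are therefore at most $2qH=Kq/2$ in absolute value. The entries of DMU$_o$ are even and lie in $[Kq,3Kq/2]$. Hence all data are integers between $Kq/2$ and $9Kq/4=9Hq$.

The DMUs $\frac12(X_o,Y_o)$ and $\frac32(X_o,Y_o)$ impose $X_o^\top v=Y_o^\top u$ on $W$ under VRS as well as CRS. Since $X_o^\top v-Y_o^\top u=K(q\pi_0-u_1)$, in both cases

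$$W=\{w:\ u_1=q\pi_0,\ \ Bz(w)\le\mathbf 0\}.$$

The numbers $u_1,\pi_0,\dots,\pi_{d-2}$ can be chosen freely and determine $w$. If they are nonnegative, the definition of $\pi_0$ gives

$$v_1\ge\pi_0+u_1-\Sigma,\qquad\text{where }\Sigma=\pi_1+\dots+\pi_{d-2}.\tag{A.3}$$

Take $u_1=q$ and $\pi_l=q^{-l}$ for $l=0,\dots,d-2$. Then $z(w)=\mathbf 0$ and $\Sigma<1$, so $w$ is a strictly positive vector in $W$. By Remark 1, DMU$_o$ is strongly efficient and (3) applies. The two objectives of (3) agree on $W$, so all four effective bounds coincide.

(a) Let $w\in W$ and $w\ge\mathbf 1$. Then $z(w)\le\mathbf 0$, and so

$$u_1=q\pi_0\ge q^2\pi_1\ge\dots\ge q^{d-1}\pi_{d-2}\ge q^{d-1}.$$

It follows that $Y_o^\top u\ge Kq\,u_1\ge Kq^d$. Thus $\varphi_o\ge1/c$.

(b) Let $z\in[1/2,2]^{d-2}$ satisfy $Bz\le\mathbf 0$. Define

$$u_1=8d,\qquad\pi_0=8d/q,\qquad\pi_l=2z_l+\pi_{l-1}/q,\quad l=1,\dots,d-2.$$

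Then $z(w)=2qz$, so $w\in W$, and $\pi_l\ge1$ for $l\ge1$. Summing the recurrence and using $q\ge2$ gives $\Sigma\le4(d-2)+(\pi_0+\Sigma)/2$, that is,

$$\Sigma\le8(d-2)+\pi_0.$$

By (A.3), $v_1\ge16$, so $w$ is feasible in (3). Since $\pi_0\le4d$, we also have $\mathbf 1^\top u\le u_1+\Sigma\le20d$. Therefore $\varphi_o\le\frac32Kq\cdot20d=30dKq$, which is the stated bound. $\square$
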